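\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[total={6in,9in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sym}{\mathsf{SYM}^+}
\newcommand{\Smooth}{\mathsf{Smooth}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Weak}{\mathsf{Weak}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Agnostic Membership Query Learning Beyond Nontrivial Savings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karchmer (2023) showed that functions with cheap $k$-party number-on-forehead protocols can be agnostically learned with membership queries in time roughly $2^{n-n/k}$. We remove the term $n-n/k$ from the exponent. Over the uniform distribution, or any unknown product distribution on $\{0,1\}^n$, we give improper learners with excess error $\epsilon$ for:
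\begin{itemize}
\item Karchmer's class of functions that have a $k$-party protocol of cost $c$ under every balanced partition of the input, in time $(2^cn/\epsilon)^{O(k^22^k\log n)}$.
\item Circuits with $m$ polynomial threshold gates of degree $d$, in time $(n^m/\epsilon)^{2^{O(d)}}$, with a similar bound for $\sym$ gates. For $m=n^{0.99}$ and $d=o(\log n)$, the running time drops from about $2^{n-n/(d+1)}$ to $2^{n^{0.99+o(1)}}$.
\end{itemize}
In particular, polynomial threshold functions and $\mathbb F_2$-polynomials of any constant degree are agnostically learnable with membership queries in time $\poly(n/\epsilon)$. As applications, we learn depth-two majority circuits with queries in polynomial time over product distributions, and we obtain agnostic learners with nontrivial savings that need neither queries nor distributional assumptions.

The first algorithm composes weak regularity approximations along logarithmically many partitions. The second sweeps through the variables once and calls a learner of one lower degree. Neither uses an inverse theorem for the Gowers norms.
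\end{abstract}

\section{Introduction}

In \emph{agnostic} learning \cite{Hau,KSS}, nothing is assumed about how examples are labelled. The learner must predict the labels almost as well as the best function in a fixed \emph{touchstone class}. Few classes are known to admit efficient agnostic learners, even when the examples are uniform and the learner may ask membership queries. Parities \cite{GL} and decision trees \cite{GKK} are the classical cases. Following \cite{Kar}, we call an agnostic learner with membership queries an \emph{AMQ-learner}.

For richer classes, one can ask just to beat the trivial time $2^n$, as proposed by Servedio and Tan \cite{ST}. Karchmer \cite{Kar} did this for the class $\Pi[k,c]$ of functions that have a $k$-party number-on-forehead (NOF) protocol of cost $c$ under every balanced partition of the variables. His AMQ-learner runs in time about $2^{n-n/k+O(c2^k)}$. It applies to circuits and decision trees built from a sublinear number of polynomial threshold functions (PTFs) or $\sym$ gates of sublogarithmic degree.

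That running time is at least $2^{n/2}$ however simple the touchstone class is. We show that the exponent can instead be made nearly proportional to the complexity of the class.

\subsection{Our Results}

Throughout, $\epsilon$ is the allowed loss in correlation with the labels. Definitions are in Section \ref{sec:prelim}.

\paragraph{AMQ-learning of communication protocols.} Our first result concerns the class in the main theorem of \cite{Kar}. A $t$-product distribution consists of $t$ independent blocks of $n/t$ bits, each with an arbitrary unknown distribution.

\begin{theorem}\label{thm:main}
The class $\Pi[k,c]$ has an AMQ-learner that runs in time
\begin{enumerate}
\item $(2^cn/\epsilon)^{O(k^22^k\log n)}$ over every product distribution;
\item $2^{(k-1)n/t}\cdot(2^cn/\epsilon)^{2^{O(k)}\log t}$ over every $t$-product distribution, where $k\mid t$.
\end{enumerate}
The same holds for randomized protocols, with $c\log(n/\epsilon)$ in place of $c$.
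\end{theorem}

For $k=o(\log n)$ and constant $\epsilon$, the first bound is $2^{c\cdot n^{o(1)}}$. The exponent is optimal up to the factor $n^{o(1)}$. Indeed, for $c\le n$ the class contains every function of the first $c-1$ bits, so $\Omega(2^c)$ labels are necessary.

\paragraph{AMQ-learning in polynomial time.} For the concrete classes of \cite{Kar}, we also remove the factor $\log n$ from the exponent. A function has \emph{degree-$d$ phase weight} at most $M$ if it equals $\sum_j c_je^{\mathrm ip_j(x)}$, where the $p_j$ are real polynomials of degree at most $d$ and $\sum_j|c_j|\le M$.

\begin{theorem}\label{thm:phase}
For $d\ge1$, the Boolean functions of degree-$d$ phase weight at most $M$ have an AMQ-learner over every product distribution that runs in time $(Mn/\epsilon)^{2^{O(d)}}$.
\end{theorem}

An $\mathbb F_2$-polynomial of degree $d$ has phase weight $1$. A degree-$d$ PTF with arbitrary real coefficients has phase weight $n^{O(d)}$. A circuit with $m$ such gates, or a decision tree of depth $m$ with such queries, has phase weight $n^{O(dm)}$. Theorem \ref{thm:gates} covers all four touchstone classes of \cite{Kar}.

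The table compares running times over the uniform distribution. In its first two rows, $\epsilon$ is constant and $k,d=o(\log n)$. Our bounds in those rows remain valid down to $\epsilon=2^{-n^{0.99}}$.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Touchstone class & Earlier work & This paper\\
\hline
$\Pi[k,n^{0.99}]$ & $2^{n-(1-o(1))n/k}$ \cite{Kar} & $2^{n^{0.99+o(1)}}$\\
$n^{0.99}$ PTF gates of degree $d$ & $2^{n-(1-o(1))n/(d+1)}$ \cite{Kar} & $2^{n^{0.99+o(1)}}$\\
 & $2^{O(n/\log\log n)}$ for $d=1$ \cite{EH} & \\
One PTF of constant degree & $n^{\poly(1/\epsilon)}$ \cite{KKMS,DRST} & $\poly(n/\epsilon)$\\
$\mathbb F_2$-polynomials of degree $d$ & $\poly(n/\epsilon)$ for $d\le2$ \cite{GL,ADGG} & $\poly(n/\epsilon)$ for all fixed $d$\\
\hline
\end{tabular}
\end{center}

\subsection{Some Applications of Our Results}

\paragraph{Majorities of many gates.} With noiseless labels, a majority of polynomially many constant-degree PTFs is learnable with membership queries in polynomial time over every product distribution (Theorem \ref{thm:maj}). This includes depth-two majority circuits and intersections of polynomially many halfspaces. Jackson's Harmonic Sieve \cite{Jac} gives such a guarantee for DNFs and majorities of parities. The query algorithm of \cite{GKM} for functions of halfspaces takes time exponential in the number of halfspaces.

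\paragraph{Removing the queries.} Karchmer asked for learners that handle arbitrary distributions, and hence need no membership queries \cite[footnote 1]{Kar}. We give such a learner for $\Pi[k,c]$, with running time $2^{n-\Omega(n/(k^22^k))}\poly(2^cn/\epsilon)$ (Theorem \ref{thm:free}). It also applies to his four classes, with savings $\Omega(n)$ when the degree is constant.

\subsection{Our Approach}

Both algorithms build \emph{surrogates} for the label function $f$. A surrogate is a bounded function that has about the same correlation as $f$ with the touchstone functions, and also with the current hypothesis. It need not be close to $f$. Gradient ascent driven by surrogates therefore behaves as if it were driven by $f$, and the task becomes finding surrogates with small circuits.

We build them by the iterative method behind weak regularity \cite{FK,TTV} and distribution-specific boosting \cite{Fel10,KK}, analysed through online gradient descent \cite{Zin}. For protocols, the basic step predicts $f$ from the other corners of the cube that defines the $k$-party norm. That step is the idea of \cite{Kar}, who stores the other corners in tables, as in \cite{CIKK}. We compose the step across many partitions, so that the tables become small.

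\subsection{Related Results and Discussion}

Apart from \cite{Kar}, the closest work in technique is Gheorghiu's AMQ-learner for DNFs \cite{Ghe}. It already uses a chain of correlation-preserving reconstructions, and it repeats the chain to turn reconstruction into agnostic prediction. Our first algorithm has this outline too. The steps of \cite{Ghe} use the fact that DNFs simplify under random restrictions. Our classes need not simplify, and our steps use communication protocols instead.

The sweep in our second algorithm is modelled on the tensor-train decomposition \cite{Ose} and on the improper agnostic learner for matrix product states in \cite{BBK}. Those methods rely on low rank across each cut, which corresponds to degree one. A quadratic phase can already have full rank across a cut.

Esfandiari and Hajiaghayi \cite{EH} use degree-one phase weight to learn compositions of halfspaces, and we borrow their term. Their learner uses no queries and works under every distribution. For halfspace gates in the regime of the table, it is stronger than our Theorem \ref{thm:free}, whose new content is higher degree and general protocols. In Gaussian space, \cite{DKKTZ} learn halfspaces agnostically with queries in time $\poly(n/\epsilon)+2^{\poly(1/\epsilon)}$, and their learner is proper.

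Arunachalam, Dutt, Grewal and Gupte \cite{ADGG} obtain a polynomial-time improper AMQ-learner for quadratic $\mathbb F_2$-polynomials from an algorithmic polynomial Freiman--Ruzsa theorem. The cubic algorithm of \cite{KLT} has superpolynomial dependence on the inverse correlation. Both works find an actual correlated polynomial, whereas we find only a circuit.

\paragraph{What remains open?} For $t=k$, the case treated in \cite{Kar}, part 2 of Theorem \ref{thm:main} has the same leading term $2^{n-n/k}$ as before. The gain begins at $t=2k$. We also do not know whether the factor $\log n$ in part 1 is necessary. Finally, the barrier noted in \cite{Kar} persists: replacing $2^{O(d)}$ by $\poly(d)$ in Theorem \ref{thm:phase} would learn $\mathsf{ACC}^0$ in quasipolynomial time, by \cite{BT}.

\section{Extended Technical Overview}

\paragraph{Many partitions.} Fix a partition of the variables into $k$ parts. Weak regularity gives a bounded function $v_1$ such that $f-v_1$ has small $k$-party norm. Hence $v_1$ and $f$ have nearly the same correlation with every cheap protocol. Moreover, $v_1(x)$ reads $f$ only at points obtained from $x$ by overwriting at least one whole part with constants. Tabulating these values costs $2^{n-n/k}$.

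We postpone the tabulation, and regularize $v_1$ with respect to a second partition. The result reads $f$ only at points where a part of each partition is overwritten. After $O(k\log n)$ random partitions, only $O(k\log k)$ bits of $x$ survive in any such point. The errors of the steps merely add.

Each step must also preserve correlation with the current hypothesis, so it evaluates that hypothesis at overwritten points. This could make the circuit grow exponentially in the number of gradient steps. It does not, because overwriting a part erases all earlier overwrites of that part. The number of points ever needed is exponential only in the total number of parts.

\paragraph{One variable at a time.} Suppose $f$ correlates with a degree-$d$ phase $\chi$. Split the input into a prefix $x$ and a suffix $z$. For any two suffixes, the ratio $\chi(x,z)/\chi(x,z')$ is a phase of degree $d-1$ in $x$. So a function that is useful for one suffix is useful for the others, up to a factor that a learner of lower degree can supply.

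We keep a short list of functions of the first $i-1$ variables. To advance, we sample fresh suffixes $z$ and fit each $f(\cdot,z)$ against the listed functions times phases of degree $d-1$. These fits form the next list. Each fit must also match $f(\cdot,z)$ against the earlier fits of the \emph{same} round. This lets the analysis run gradient ascent on the new list, and shows that a round loses only a small additive amount of correlation. The algorithm recurses only on the degree.

\section{Preliminaries}\label{sec:prelim}

We assume $n,k\ge2$, $M\ge1$ and $0<\epsilon\le1/2$. Boolean functions take values in $\{-1,1\}$.

\paragraph{Learning.} Let $\mathcal D$ be a distribution on $\{0,1\}^n\times\{-1,1\}$ with marginal $\rho$, and let $f_{\mathcal D}(x)=\E[y\mid x]$. A membership query at $x$ returns a fresh label with mean $f_{\mathcal D}(x)$. Outside the support of $\rho$, this mean is fixed arbitrarily. An AMQ-learner for $\Lambda$ receives random examples and membership queries. With probability $9/10$, it outputs a Boolean circuit $h$ with
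\[
\E[h(x)y]\ge\opt-\epsilon,\qquad\text{where }\opt=\max_{g\in\Lambda}\E[g(x)y].
\]
Repetition and validation raise the success probability as usual. The blocks of a $t$-product distribution are known to the learner, and $t\mid n$. A product distribution is an $n$-product.

\paragraph{Protocols and gates.} In a NOF protocol for a partition $\pi=(B_1,\dots,B_k)$ of $[n]$, party $j$ sees all bits outside $B_j$, and messages are broadcast. For $k\mid n$, the class $\Pi[k,c]$ consists of the functions with a $c$-bit protocol for every partition into $k$ equal parts. Randomized protocols use public coins and err with probability at most $1/3$.

A degree-$d$ PTF is the sign of a real polynomial of degree at most $d$. A $\sym$ gate of degree $d$ and size $s$ is an arbitrary Boolean function of the value of an integer polynomial with degree at most $d$ and coefficients of magnitude at most $s$.

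\paragraph{Bounded functions.} Write $\ip uv=\mathrm{Re}\E_{x\sim\rho}[u(x)\overline{v(x)}]$. We call a function \emph{bounded} if its values lie in $[-1,1]$, and $\clip$ denotes truncation to this interval. The functions that our algorithms compute are real and take dyadic values. Complex numbers occur only in the analysis.

If $u$ is bounded with values in $2^{-b}\mathbb Z$, its \emph{rounding} is $\rd(u)(x)=\sgn(u(x)-\vartheta)$. Here $\vartheta$ is a uniformly random odd multiple of $2^{-b-1}$ in $(-1,1)$, shared by all $x$. Thus $\E[\rd(u)(x)]=u(x)$.

\begin{lemma}[Regret bound \cite{Zin}]\label{lem:regret}
Let $\mathcal K$ be a closed convex subset of the unit ball of a real Hilbert space, with $0\in\mathcal K$, and let $P$ be the projection onto $\mathcal K$. Let $e_1,\dots,e_S$ have norm at most $1$. Put $a_1=0$ and $a_{\tau+1}=P(a_\tau+e_\tau/\sqrt S)$. Then every $v\in\mathcal K$ satisfies
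\[
\frac1S\sum_{\tau=1}^S\ip{e_\tau}{v-a_\tau}\le S^{-1/2}.
\]
\end{lemma}
\begin{proof}
Sum the inequalities $\|a_{\tau+1}-v\|^2\le\|a_\tau-v\|^2-2S^{-1/2}\ip{e_\tau}{v-a_\tau}+1/S$.
\end{proof}

When $\mathcal K$ is the set of bounded functions, $P$ is $\clip$.

\paragraph{The outer loop.} A \emph{surrogate rule} is a randomized map from a pair $(f,q)$ of bounded functions to a bounded function $h$. Let $K$ be the least power of $4$ with $K^{-1/2}\le\epsilon/16$. The outer loop starts from $q_1=0$. For $j=1,\dots,K$, it applies the rule to $(f,q_j)$ with fresh randomness to get $h_j$, and sets
\[
q_{j+1}=\clip(q_j+h_j/\sqrt K).
\]
It outputs $\rd(q_j)$ for a uniformly random $j\in[K]$.

\begin{lemma}[Surrogates suffice]\label{lem:outer}
Suppose that for all $f,q$ and all $g\in\Lambda$, the rule satisfies
\begin{equation}\label{eq:surrogate}
\E\ip{f-h}{g-q}\le\epsilon/16 .
\end{equation}
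Suppose also that, when $f$ has $O(\log(1/\epsilon))$-bit values, a circuit without oracle gates for the output of the outer loop can be built in time $T$, using an oracle for $f$ and samples from $\rho$. Then $\Lambda$ has an AMQ-learner over $\rho$ with running time $T\cdot\poly(n,\log T,1/\epsilon)$.
\end{lemma}
\begin{proof}
Fix an optimal $g$. Lemma \ref{lem:regret} gives $\frac1K\sum_j\ip{h_j}{g-q_j}\le\epsilon/16$. Adding \eqref{eq:surrogate} shows that, for each fixed $f$, the output $h^*$ satisfies $\E\ip f{h^*}\ge\ip fg-\epsilon/8$.

Let $f(x)$ be the mean of $K$ labels of $x$, queried when $f(x)$ is first requested and then stored. This has the same distribution as drawing all of $f$ in advance. Since $\E|f(x)-f_{\mathcal D}(x)|\le\epsilon/16$, the variable $Z=\ip{f_{\mathcal D}}{h^*}-\opt$ has mean at least $-\epsilon/4$. As $Z\le2$, it follows that $\Pr[Z\ge-\epsilon/2]\ge\epsilon/10$. Make $O(1/\epsilon)$ independent runs, estimate each correlation to within $\epsilon/4$ on fresh examples, and keep the best hypothesis.
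\end{proof}

\section{Learning $k$-Party NOF Communication Protocols}

Call a partition $\pi=(B_1,\dots,B_k)$ \emph{compatible} with $\rho$ if $x_{B_1},\dots,x_{B_k}$ are independent under $\rho$. A \emph{cylinder product} for $\pi$ is a product $\phi_1\cdots\phi_k$ of complex functions such that $|\phi_j|\le1$ and $\phi_j$ does not depend on $x_{B_j}$.

\begin{definition}
A function is \emph{$(M,\beta)$-simple} for $\pi$ if it is pointwise within $\beta$ of a linear combination of cylinder products whose coefficients have total modulus at most $M$. The \emph{width} of a list of partitions $\pi_1,\dots,\pi_L$ is the largest number of coordinates that can remain after one part of each $\pi_r$ is deleted.
\end{definition}

We will derive Theorem \ref{thm:main} from the following statement.

\begin{theorem}\label{thm:general}
Let $\pi_1,\dots,\pi_L$ be a given list of partitions into $k$ parts, all compatible with $\rho$, of width $\ell$. The Boolean functions that are $(M,\epsilon/(64L))$-simple for every $\pi_r$ have an AMQ-learner over $\rho$ with running time
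\[
2^\ell\cdot\poly(n)\cdot(ML/\epsilon)^{O(k2^kL)}.
\]
\end{theorem}

We first give a surrogate rule. We then prove that it satisfies \eqref{eq:surrogate} (Lemma \ref{lem:adv}) and bound its complexity (Lemma \ref{lem:size}). Theorem \ref{thm:general} follows from these two lemmas and Lemma \ref{lem:outer}.

\subsection{Constructing Surrogates}

For $T\subseteq[k]$, let $x^{T,w}$ be $x$ with the parts $B_j$, $j\in T$, overwritten by the same parts of $w$. For real $u$, define
\[
R_\pi(u)=\E_{x,w\sim\rho}\ \prod_{T\subseteq[k]}u(x^{T,w}).
\]
The next bound is standard \cite{BNS,CT,Raz,VW}. We recall the proof because our parts are not uniformly distributed.

\begin{lemma}\label{lem:box}
Let $\pi$ be compatible with $\rho$, and let $u$ be bounded. Then $R_\pi(u)\ge0$. If $g$ is $(M,\beta)$-simple for $\pi$, then $|\ip ug|\le M\,R_\pi(u)^{1/2^k}+\beta$.
\end{lemma}
\begin{proof}
It suffices to show $|\E[u\phi_1\cdots\phi_k]|^{2^k}\le R_\pi(u)$. With one part, $\phi_1$ is constant and $R_\pi(u)=(\E u)^2$. In general, let $y$ denote the first $k-1$ parts, and let $z,z'$ be independent copies of the last. Cauchy--Schwarz over $y$ removes $\phi_k$:
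\[
|\E[u\phi_1\cdots\phi_k]|^2\le\E_{z,z'}\E_y\Big[u(y,z)u(y,z')\prod_{j<k}\phi_j(y,z)\overline{\phi_j(y,z')}\Big].
\]
Raise this to the power $2^{k-1}$, apply Jensen's inequality over $z,z'$, and use induction on $u(\cdot,z)u(\cdot,z')$.
\end{proof}

Let $S$ be the least power of $4$ with $S^{-1/2^{k+1}}\le\epsilon/(128ML)$. The following procedure defines a function in terms of its random choices. Its evaluation is deferred to Lemma \ref{lem:size}.

\paragraph{Algorithm 1: $\Smooth(v,q,\pi)$.}
\begin{enumerate}
\item Set $a_1=0$.
\item For $\tau=1,\dots,S$, put $u_\tau=(v-a_\tau)/2$, draw $w\sim\rho$, and define
\begin{align*}
D_\tau(x)&=\frac12\prod_{\emptyset\ne T\subseteq[k]}u_\tau(x^{T,w})+\frac12\,u_\tau(w)\,q(w)\,q(x),\\
a_{\tau+1}&=\clip\big(a_\tau+\rd(D_\tau)/\sqrt S\big).
\end{align*}
\item Return $a_\tau$ for a uniformly random $\tau\in[S]$.
\end{enumerate}

Our surrogate rule, on input $(f,q)$, is
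\[
v_0=f,\qquad v_r=\Smooth(v_{r-1},q,\pi_r)\quad(r=1,\dots,L),\qquad h=v_L .
\]

\begin{lemma}[Correlation]\label{lem:adv}
This rule satisfies \eqref{eq:surrogate} for the class in Theorem \ref{thm:general}.
\end{lemma}
\begin{proof}
Consider one call to $\Smooth$. Given the choices before step $\tau$,
\[
\E\ip{\rd(D_\tau)}{v-a_\tau}=2\E_w\ip{D_\tau}{u_\tau}=R_\pi(u_\tau)+\ip{u_\tau}q^2 .
\]
By Lemma \ref{lem:regret}, the right side has expectation at most $S^{-1/2}$ for a uniformly random $\tau$. Both of its terms are nonnegative. By Jensen's inequality and Lemma \ref{lem:box}, the returned function $a$ satisfies
\[
\E|\ip{v-a}{g-q}|\le2\Big(MS^{-1/2^{k+1}}+\frac{\epsilon}{64L}+S^{-1/4}\Big)\le\frac{\epsilon}{16L}.
\]
Sum this over the $L$ calls, using $f-h=\sum_r(v_{r-1}-v_r)$.
\end{proof}

\begin{lemma}[Query and time complexity]\label{lem:size}
With this rule, a circuit without oracle gates for the output of the outer loop can be built in time $2^\ell\poly(n)(ML/\epsilon)^{O(k2^kL)}$.
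\end{lemma}
\begin{proof}
Draw all random choices in advance; their distribution does not depend on $f$. There are $KLS$ sample points $w$. A \emph{basic overwrite} is a map that replaces $x_B$ by $w_B$, where $w$ was drawn in a call with partition $\pi_r$ and $B$ is a part of $\pi_r$. Let $\Sigma$ be the set of all compositions of basic overwrites, including the identity.

If a composition overwrites the same part twice, deleting the overwrite that is applied first does not change the map. There are at most $kL$ parts, so each $\sigma\in\Sigma$ is a composition of at most $kL$ basic overwrites. Hence $\Sigma$ can be enumerated, and
\[
|\Sigma|\le(1+kKLS)^{kL}=(ML/\epsilon)^{O(k2^kL)}.
\]
Let $\Sigma_r$ consist of the $\sigma\in\Sigma$ that overwrite a whole part of each of $\pi_{r+1},\dots,\pi_L$. Thus $\Sigma_0\subseteq\dots\subseteq\Sigma_L=\Sigma$.

Write $v_{j,r}$ for the function $v_r$ in round $j$ of the outer loop, and $a_{j,r,\tau}$ for the iterates in the call that produces it. On input $x$, the circuit has one node for each of the values
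\[
f(\sigma x)\ \ (\sigma\in\Sigma_0),\qquad a_{j,r,\tau}(\sigma x)\ \ (\sigma\in\Sigma_r),\qquad q_j(\sigma x)\ \ (\sigma\in\Sigma).
\]
In particular, $v_{j,r}(\sigma x)$ is a node for every $0\le r\le L$ and $\sigma\in\Sigma_r$. Order the nodes by the time at which their functions are defined. The initial iterates are zero, and the other nodes are computed as follows.
\begin{itemize}
\item If $\sigma\in\Sigma_0$, then $\sigma x$ depends on at most $\ell$ bits of $x$. So $f(\sigma x)$ is a lookup in a table, which we fill using at most $2^\ell$ queries.
\item Let $\sigma\in\Sigma_r$, and let $w$ be the sample of step $(j,r,\tau)$. For $T\neq\emptyset$, the map $\sigma_T(x)=(\sigma x)^{T,w}$ also overwrites a part of $\pi_r$, so it lies in $\Sigma_{r-1}$. Note that $\sigma_{[k]}(x)=w$. The value $a_{j,r,\tau+1}(\sigma x)$ is determined by $a_{j,r,\tau}(\sigma x)$, $q_j(\sigma x)$, $q_j(\sigma_{[k]}x)$, and the values $v_{j,r-1}(\sigma_Tx)$ and $a_{j,r,\tau}(\sigma_Tx)$ for $T\ne\emptyset$. All of these are earlier nodes.
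\item The value $q_{j+1}(\sigma x)$ is determined by the earlier nodes $q_j(\sigma x)$ and $v_{j,L}(\sigma x)$.
\end{itemize}
Because of the rounding, every iterate $a_{j,r,\tau}$ takes values in $S^{-1/2}\mathbb Z$, and every $q_j$ takes values in $(KS)^{-1/2}\mathbb Z$. Each node other than a table therefore needs $\poly(2^k,\log(KS))$ Boolean gates. There are $O(KLS|\Sigma|)$ nodes, which gives the bound.
\end{proof}

\subsection{Choosing the Partitions}

We use the usual probabilistic construction of hash families.

\begin{lemma}\label{lem:hash}
Let $k\mid t$, and draw $L$ independent uniformly random partitions of $[t]$ into $k$ equal parts. In each of the following cases, with probability at least $1/2$, every $b$-element subset of $[t]$ meets all parts of some partition:
\begin{enumerate}
\item $b=\lceil2k\ln k\rceil$ and $L=\lceil2k\ln t\rceil$;
\item $b=k$ and $L=\lceil ke^k\ln t\rceil$.
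\end{enumerate}
\end{lemma}
\begin{proof}
Fix a $b$-element set and one random partition. In case 1, the set misses some part with probability at most $k(1-1/k)^b\le e^{-b/(2k)}$. In case 2, it meets all parts with probability $(t/k)^k/\binom tk\ge k!/k^k\ge e^{-k}$. In both cases, all $L$ partitions fail for this set with probability at most $t^{-b}$. There are at most $t^b/2$ sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The indicator of a transcript of a deterministic protocol is a cylinder product. So every function in $\Pi[k,c]$ is $(2^c,0)$-simple for every balanced partition. For a randomized protocol, reduce the error to $\beta/2$ by majority vote and average over the coins. This shows that the function is $(2^{O(c\log(1/\beta))},\beta)$-simple, and we take $\beta=\epsilon/(64L)$.

Apply Lemma \ref{lem:hash} to the $t$ blocks of $\rho$. Its conclusion can be checked in time $t^b\poly(t,L)$, which is within the claimed bounds, so a constant number of attempts finds a good list with probability as close to $1$ as desired. The induced partitions of $[n]$ are balanced and compatible with $\rho$. Deleting one part of each leaves fewer than $b$ blocks, so the width is at most $(b-1)n/t$. Now apply Theorem \ref{thm:general}. Case 1 with $t=n$ gives part 1, and case 2 gives part 2.
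\end{proof}

\section{Learning Polynomial Phases}

In the first two subsections, $\rho$ is a product distribution. A \emph{degree-$d$ phase} is a function $\chi=e^{\mathrm ip}$, where $p$ is a real polynomial of degree at most $d$. Define
\[
\|u\|_{(d)}=\max_\chi|\E[u\overline\chi]|,
\]
where the maximum is over the compact set of degree-$d$ phases. If $g$ has degree-$d$ phase weight at most $M$, then $|\ip ug|\le M\|u\|_{(d)}$.

We construct two procedures by induction on $d$. Each has oracle access to the bounded functions in its input, and sample access to $\rho$.

\begin{lemma}[Weak learning]\label{lem:weak}
For $0<\gamma\le1$, let $\theta=\gamma^4/(128n^2)$. The procedure $\Weak_d(f,\gamma)$ outputs a circuit for a bounded function $h$. Always $\E\ip fh\ge0$, and if $\|f\|_{(d)}\ge\gamma$ then $\E\ip fh\ge\theta$.
\end{lemma}

\begin{lemma}[Fitting against multipliers]\label{lem:fit}
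Let $\Phi$ be a nonempty list of bounded functions, and let $0<\eta\le1$. The procedure $\Fit_d(f,\Phi,\eta)$ outputs a bounded function $h$ with
\[
\E\sum_{\phi\in\Phi}\|(f-h)\phi\|_{(d)}\le\eta .
\]
It represents $h$ by a circuit that computes $h(x)$ from $x$ and the values $(\phi(x))_{\phi\in\Phi}$.
\end{lemma}

For the base case, $\Weak_0$ draws $w\sim\rho$ and outputs the constant $f(w)$. Its expected correlation with $f$ is $(\E f)^2=\|f\|_{(0)}^2$, as required. We next build $\Fit_d$ from $\Weak_d$, and then $\Weak_d$ from $\Fit_{d-1}$.

\subsection{Boosting}

\paragraph{Algorithm 2: $\Fit_d(f,\Phi,\eta)$.}
\begin{enumerate}
\item Put $\gamma=\eta/(4|\Phi|)$, and let $\theta$ be as in Lemma \ref{lem:weak}. Let $S$ be the least power of $4$ with $S^{-1/2}\le\gamma\theta$. Set $a_1=0$.
\item For $\tau=1,\dots,S$, put $u_\tau=(f-a_\tau)/2$, draw $\phi_\tau\in\Phi$ uniformly, and define
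\[
e_\tau=\rd\big(\phi_\tau\cdot\Weak_d(u_\tau\phi_\tau,\gamma)\big),\qquad a_{\tau+1}=\clip(a_\tau+e_\tau/\sqrt S).
\]
\item Return $a_\tau$ for a uniformly random $\tau\in[S]$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:fit}, given Lemma \ref{lem:weak} in degree $d$]
For a uniformly random $\tau$, Lemmas \ref{lem:weak} and \ref{lem:regret} give
\[
\theta\cdot\Pr\big[\|u_\tau\phi_\tau\|_{(d)}\ge\gamma\big]\le\E\ip{e_\tau}{u_\tau}\le S^{-1/2}\le\gamma\theta .
\]
Hence $\E\|u_\tau\phi_\tau\|_{(d)}\le2\gamma$. Since $\phi_\tau$ is uniform and independent of $u_\tau$, the expected sum in the lemma is at most $4|\Phi|\gamma=\eta$. The form of the circuit is clear from step 2.
\end{proof}

\subsection{Weak Learning}

Let $d\ge1$. Write $x_{\le i}$ for the first $i$ bits of $x$. We regard a function of $x_{\le i}$ also as a function of any longer prefix.

\paragraph{Algorithm 3: $\Weak_d(f,\gamma)$.}
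\begin{enumerate}
\item Put $\eta=\gamma/(4n)$, and let $J$ be the least power of $2$ with $J\ge\eta^{-2}$. Round $0$ has the single function $h_{0,1}=1$.
\item For each round $i=1,\dots,n$, and for $j=1,\dots,J$:
\begin{enumerate}
\item Draw a fresh suffix $z_{i,j}\in\{0,1\}^{n-i}$ from the marginal of $\rho$. Put $f_{i,j}(x_{\le i})=f(x_{\le i},z_{i,j})$.
\item Let $\Phi_{i,j}$ list the functions $h_{i-1,j'}\cdot\mathbf 1[x_i=b]$, for all $j'$ in round $i-1$ and $b\in\{0,1\}$, together with the functions $h_{i,j'}$ for $j'<j$.
\item Set $h_{i,j}=\Fit_{d-1}(f_{i,j},\Phi_{i,j},\eta)$, run on the first $i$ variables.
\end{enumerate}
\item Draw $j\in[J]$ uniformly and $w\sim\rho$. Output $h=f(w)\,h_{n,j}(w)\cdot h_{n,j}$.
\end{enumerate}

Each $h_{i,j}(x)$ is computed from $x$ and from the values of earlier functions at the \emph{same} point $x$. So one circuit without oracle gates computes all the $h_{i,j}$, and the sizes of its pieces add.

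\begin{proof}[Proof of Lemma \ref{lem:weak}, given Lemma \ref{lem:fit} in degree $d-1$]
Averaging over step 3 gives
\begin{equation}\label{eq:last}
\E\ip fh=\frac1J\E\sum_j\ip f{h_{n,j}}^2\ge0 .
\end{equation}
Now suppose $\|f\|_{(d)}\ge\gamma$. Fix a degree-$d$ phase $\chi$ such that $F=f\overline\chi$ has real mean at least $\gamma$. Choose $z_{0,1}\in\{0,1\}^n$ arbitrarily, and put
\[
\chi_{i,j}(x_{\le i})=\chi(x_{\le i},z_{i,j}),\qquad H_{i,j}=h_{i,j}\overline{\chi_{i,j}},\qquad F_{i,j}=f_{i,j}\overline{\chi_{i,j}}\quad(\text{the last for }i\ge1).
\]

\emph{Auxiliary functions.} Let $P$ be the projection onto the unit ball of complex $L_2(\rho)$, viewed as a real Hilbert space. For each round $i\ge1$, define
\[
A_{i,1}=0,\qquad A_{i,j+1}=P\big(A_{i,j}+H_{i,j}/\sqrt J\big),\qquad V_i=\frac1J\sum_{j=1}^JA_{i,j}.
\]
The map $P$ multiplies its argument by a scalar in $(0,1]$. Hence $A_{i,j}$ is a combination of the $H_{i,j'}$ with $j'<j$, with coefficients in $[0,J^{-1/2}]$. Likewise, $V_i$ is a combination of the $H_{i,j}$ with such coefficients, and it lies in the unit ball. Put $V_0=1$, which is $H_{0,1}$ times a constant of modulus one. We claim that
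\begin{equation}\label{eq:step}
\E\ip F{V_i}\ge\E\ip F{V_{i-1}}-2\eta\qquad(i=1,\dots,n).
\end{equation}

\emph{The degree drops.} If a polynomial $p$ has degree at most $d$, then $p(x,z)-p(x,z')$ has degree at most $d-1$ in $x$ for fixed $z,z'$. This is because monomials of degree $d$ in $x$ cannot involve the suffix. So for $j'<j$, the function $\chi_{i,j}\overline{\chi_{i,j'}}$ is a degree-$(d-1)$ phase, and
\[
\big|\E_x[(F_{i,j}-H_{i,j})\overline{H_{i,j'}}]\big|\le\|(f_{i,j}-h_{i,j})\,h_{i,j'}\|_{(d-1)} .
\]
Similarly, on each half-cube $x_i=b$, the function $\chi_{i,j}\overline{\chi_{i-1,j'}}$ agrees with a degree-$(d-1)$ phase in $x_{\le i-1}$. Here the two suffixes are $(b,z_{i,j})$ and $z_{i-1,j'}$. Thus, for every $j'$ in round $i-1$,
\[
\big|\E_x[(F_{i,j}-H_{i,j})\overline{H_{i-1,j'}}]\big|\le\sum_{b\in\{0,1\}}\|(f_{i,j}-h_{i,j})\,h_{i-1,j'}\mathbf 1[x_i=b]\|_{(d-1)} .
\]
The function $V_{i-1}-A_{i,j}$ is a combination of the functions $H_{i,j'}$ and $H_{i-1,j'}$ just considered, with coefficients of modulus at most $1$. Lemma \ref{lem:fit} therefore gives
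\begin{equation}\label{eq:swap}
\E|\ip{F_{i,j}-H_{i,j}}{V_{i-1}-A_{i,j}}|\le\E\sum_{\phi\in\Phi_{i,j}}\|(f_{i,j}-h_{i,j})\phi\|_{(d-1)}\le\eta .
\end{equation}

\emph{One round loses little.} The function $V_{i-1}-A_{i,j}$ depends only on $x_{\le i}$, and it is determined before $z_{i,j}$ is drawn. The prefix and suffix are independent under $\rho$, so
\[
\E\ip F{V_{i-1}-A_{i,j}}=\E\ip{F_{i,j}}{V_{i-1}-A_{i,j}}.
\]
Average over $j$, and apply \eqref{eq:swap} and then Lemma \ref{lem:regret}:
\[
\E\ip F{V_{i-1}-V_i}\le\eta+\E\frac1J\sum_j\ip{H_{i,j}}{V_{i-1}-A_{i,j}}\le\eta+J^{-1/2}\le2\eta .
\]
This proves \eqref{eq:step}.

\emph{The last round.} Since $\ip F{V_0}\ge\gamma$, we get $\E\ip F{V_n}\ge\gamma-2n\eta=\gamma/2$. In round $n$ the suffix is empty, so $\chi_{n,j}=\chi$ and $\ip F{H_{n,j}}=\ip f{h_{n,j}}$. The squares of the coefficients of $V_n$ sum to at most $1$. By Cauchy--Schwarz and Jensen's inequality,
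\[
\E\sum_j\ip f{h_{n,j}}^2\ge\E\big[\ip F{V_n}^2\big]\ge\gamma^2/4 .
\]
Finally, $J\le32n^2/\gamma^2$, so \eqref{eq:last} is at least $\gamma^4/(128n^2)$.
\end{proof}

\begin{lemma}[Time complexity]\label{lem:time}
Let $\lambda\ge2$ bound the number of variables, the parameters $1/\gamma$, $1/\eta$ and $|\Phi|$, and the bit length of all oracle values. Then $\Weak_d$ and $\Fit_d$ run in time $\lambda^{2^{O(d+1)}}$.
\end{lemma}
\begin{proof}
Let $T_d(\lambda)$ and $T'_d(\lambda)$ be the running times of $\Weak_d$ and $\Fit_d$, not counting the work done by their oracles. These also bound the sizes of the output circuits.

The iterates of $\Fit$ take values in $S^{-1/2}\mathbb Z$, where $S=\poly(n,|\Phi|,1/\eta)$ does not depend on the precision of its oracles. So bit lengths do not accumulate across the $nJ$ fits of Algorithm 3. It follows that each procedure makes $\poly(\lambda)$ calls to its subroutine, all with parameters bounded by $\poly(\lambda)$. It answers each oracle query of the subroutine by calling its own oracles and evaluating the circuit built so far. Therefore, for an absolute constant $C$,
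\[
T_0(\lambda)\le\lambda^C,\qquad T'_d(\lambda)\le\big(\lambda\,T_d(\lambda^C)\big)^C,\qquad T_d(\lambda)\le\big(\lambda\,T'_{d-1}(\lambda^C)\big)^C .
\]
Each increase of $d$ multiplies the exponent of $\lambda$ by at most a constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
Use the surrogate rule $h=\Fit_d(f,(1,q),\epsilon/(16M))$. For $g$ of phase weight at most $M$,
\[
|\ip{f-h}{g-q}|\le M\|f-h\|_{(d)}+\|(f-h)q\|_{(d)},
\]
so \eqref{eq:surrogate} holds by Lemma \ref{lem:fit}. The value $h_j(x)$ is computed from $x$ and $q_j(x)$, so circuit sizes add over the outer loop. The values of $q_j$ have $O(\log(Mn/\epsilon))$ bits. Lemmas \ref{lem:time} and \ref{lem:outer} complete the proof.
\end{proof}

\subsection{Learning Circuits with Threshold and $\sym$ Gates}

The following Fourier estimates are standard. For halfspaces they appear in \cite{EH}.

\begin{lemma}\label{lem:weight}
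A degree-$d$ PTF has degree-$d$ phase weight $n^{O(d)}$. A $\sym$ gate of degree $d$ and size $s$ has degree-$d$ phase weight $(sn)^{O(d)}$. For $m\le n$, a circuit with $m$ such gates, or a decision tree of depth $m$ with such queries, has degree-$d$ phase weight $(sn)^{O(dm)}$. Here $s=1$ if all gates are PTFs.
\end{lemma}
\begin{proof}
Suppose $g=\psi(p)$, where $p$ is an integer polynomial of degree at most $d$ with $|p|\le W$ on the cube. Expand $\psi$ in the characters of $\mathbb Z_{2W+1}$. Each character composed with $p$ is a degree-$d$ phase. By Parseval and Cauchy--Schwarz, the coefficients have total modulus at most $\sqrt{2W+1}$. For a $\sym$ gate, we may take $W=s(n+1)^d$.

A PTF is a linear threshold function of $N\le(n+1)^d$ monomials. Every linear threshold function of $N$ bits has integer weights of magnitude $2^{O(N\log N)}$ \cite{MTT}. So we may take $\log W=O(N\log N)$, with $(1+\psi)/2$ the indicator of an interval. Summing a geometric series bounds the coefficient of this indicator at frequency $j$ by $1/(2|j|)$, for $0<|j|\le W$. The weight is therefore $O(\log W)=n^{O(d)}$.

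Phase weight is subadditive and submultiplicative. If every query of a tree has weight at most $M_0\ge1$, then each of its at most $2^m$ leaf indicators has weight at most $((1+M_0)/2)^m$. So the tree has weight at most $(1+M_0)^m$.

A circuit becomes a tree of depth $m$ when its gates are evaluated in topological order. Once the earlier gate values are fixed, a PTF gate is a degree-$d$ PTF of $x$, and a $\sym$ gate has the form $\psi(p)$ with $W\le s(n+m+1)^d$.
\end{proof}

\begin{theorem}\label{thm:gates}
The circuits and decision trees of Lemma \ref{lem:weight} have AMQ-learners with running time
\begin{enumerate}
\item $((sn)^m/\epsilon)^{2^{O(d)}}$ over product distributions;
\item $2^{dn/t}\cdot((sn)^m/\epsilon)^{2^{O(d)}\log t}$ over $t$-product distributions, where $(d+1)\mid t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Theorem \ref{thm:phase} and Lemma \ref{lem:weight}. For part 2, we use the observation of \cite{HG} that a monomial of degree at most $d$ misses some part of any partition into $d+1$ parts. So every degree-$d$ phase is a cylinder product, and a function of phase weight $M$ is $(M,0)$-simple. Apply Theorem \ref{thm:general} with $k=d+1$ and case 2 of Lemma \ref{lem:hash}.
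\end{proof}

\paragraph{Remark.} Let $d=o(\log n)$. Classes 1 and 2 of \cite{Kar} have $m=n^{0.99}$ and $s=1$, and part 1 gives time $2^{n^{0.99+o(1)}}\epsilon^{-n^{o(1)}}$. For Class 2, which contains all functions of $n^{0.99}$ fixed bits, the constant $0.99$ is optimal. Classes 3 and 4 have $m=n^{1-\alpha}$ and $s=2^{n^\zeta}$ with $\zeta<\alpha$, and part 1 gives time $2^{n^{1-\alpha+\zeta+o(1)}}\epsilon^{-n^{o(1)}}$.

\section{Majority Circuits and Distribution-Independent Learning}

\subsection{Majorities of Polynomially Many Gates}

\begin{theorem}\label{thm:maj}
Let $g_1,\dots,g_m$ be degree-$d$ PTFs, or $\sym$ gates of degree $d$ and size $s$. Let $f(x)=1$ exactly when at least $b$ of the $g_j(x)$ equal $1$, where $0\le b\le m$. Over any product distribution, and given membership queries to $f$, one can find a circuit with error at most $\epsilon$, with probability $9/10$, in time $(msn/\epsilon)^{2^{O(d)}}$.
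\end{theorem}
\begin{proof}
Put $G=\sum_j(1+g_j)-2b+1$. Then $fG\ge1$ everywhere, and $G$ has phase weight at most $M=m(sn)^{O(d)}$. Let $a=\Fit_d(f,(1),\epsilon/(10M))$. Since $f$ is Boolean and $a$ is bounded, $f-a=f\cdot|f-a|$. Hence
\[
\Pr_x[\sgn a(x)\ne f(x)]\le\E_x|f-a|\le\ip{f-a}G\le M\|f-a\|_{(d)} .
\]
The right side has expectation at most $\epsilon/10$. Apply Markov's inequality and Lemma \ref{lem:time}.
\end{proof}

\subsection{Distribution-Independent Agnostic Learning without Queries}

We answer membership queries from a stored sample, an idea used by Feldman \cite{Fel09} for learners that are already distribution-independent. Our learner is not, so we treat the sample as a faint signal on the uniform cube. The resulting hypothesis is shorter than the sample, and Occam's razor \cite{BEHW} applies.

\begin{theorem}\label{thm:free}
Fix a balanced partition $\pi$ into $k$ parts. The Boolean functions that are $(M,0)$-simple for $\pi$ are agnostically learnable under every distribution, from random examples alone, in time
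\[
2^{\,n-\Omega(n/(k^22^k))}\cdot\poly(Mn/\epsilon).
\]
This applies to $\Pi[k,c]$ with $M=2^c$. It applies to the classes of Lemma \ref{lem:weight} with $k=d+1$ and $M=(sn)^{O(dm)}$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:general} with $L=1$ gives an AMQ-learner over the uniform distribution. With accuracy $\epsilon'\le1/2$ and success probability $0.99$, its time and output length are at most $2^{n-n/k}(Mn/\epsilon')^A$, where $A=O(k2^k)$. For a large constant $C$, set
\[
\Delta=2^{n/(k(A+1))},\qquad\epsilon'=\frac{Mn}{\Delta},\qquad b=\Big\lceil\frac{Cn}{\epsilon^2}\Big\rceil,\qquad N=\Big\lceil\frac{4bMn}{\epsilon}\cdot\frac{2^n}{\Delta}\Big\rceil .
\]
If $\epsilon'>1/2$, then the claimed time allows empirical risk minimization over all Boolean functions. So assume $\epsilon'\le1/2$. The learner's time and output length are then at most $2^{n-n/k}\Delta^A=2^n/\Delta\le N/b$.

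Draw $N$ examples. Let $Y(x)$ be the sum of the labels seen at $x$. Call $x$ \emph{heavy} if it occurs more than $b$ times, and \emph{light} otherwise. Define a bounded function $f$ by $f(x)=Y(x)/b$ at light points and $f(x)=0$ at heavy points. Run the AMQ-learner with accuracy $\epsilon'$ on uniform examples whose labels have mean $f$. We can simulate its examples and queries from the sample.

Let $g$ be optimal for the true distribution. With probability $0.99$, the learner returns $h$ with
\[
\sum_{x\text{ light}}Y(x)\big(g(x)-h(x)\big)\le b\,2^n\epsilon'\le\epsilon N/4 .
\]
Let $h'$ equal $\sgn Y$ at heavy points and $h$ elsewhere. The empirical correlation of $h'$ is at least that of $g$ minus $\epsilon/4$.

There are at most $N/b$ heavy points, so $h'$ has a description of $O(nN/b)\le\epsilon^2N/100$ bits. By Hoeffding's inequality, the empirical and true correlations of a fixed function differ by more than $\epsilon/4$ with probability at most $2e^{-\epsilon^2N/32}$. We take a union bound over $g$ and all descriptions of this length. Since $\epsilon^2N\ge C$, the total failure probability is below $0.01$. So $h'$ has true correlation at least $\opt-3\epsilon/4$. The running time is $N\cdot\poly(n/\epsilon)$.
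\end{proof}

\end{document}
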